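# The Exact Ratio of Greedy for Submodular Functions with Bounded Curvature under Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case approximation ratio of the deterministic Greedy algorithm for maximizing a submodular function of curvature $\alpha$ under a partition matroid constraint. Suppose that there are $k$ blocks, that their capacities sum to $d$, and that the smallest capacity is $\bar d$. Friedrich et al. (2019) gave the guarantee $\frac1\alpha(1-e^{-\alpha\bar d/d})$. For monotone functions and $k\ge2$, the best known guarantee is the bound $1/(1+\alpha)$ of Conforti and Cornuéjols (1984).

We characterize the ratio exactly, for every curvature and all capacities. For $\alpha\ge1$, which covers non-monotone functions, we obtain a closed formula in $\alpha$, $\bar d$ and $d$. For $0<\alpha<1$ we obtain the optimal guarantee in terms of $\alpha$ and $k$. It is strictly larger than $1/(1+\alpha)$ for every $k$, and it lies within $1/200+\alpha/\bar d$ of the exact ratio for any capacities.

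We apply these results to determinant maximization and to combinatorial auctions.

## Introduction

Many selection problems have diminishing returns: a sensor or an item is worth less once others have been chosen. Such objectives are modelled by submodular functions. A function $f\colon2^V\to\mathbb R$ is *submodular* if $f(U)+f(W)\ge f(U\cup W)+f(U\cap W)$ for all $U,W\subseteq V$. Often the ground set is divided into $k$ blocks, and a solution may contain at most $d_i$ elements of the $i$-th block. This is a *partition matroid constraint*, and $k=1$ is a cardinality constraint. We write $d=\sum_id_i$ and $\bar d=\min_id_i$.

For monotone functions, Greedy achieves $1-1/e$ under a cardinality constraint (Nemhauser, Wolsey, and Fisher 1978) and $1/2$ under a matroid constraint (Fisher, Nemhauser, and Wolsey 1978). The ratio $1/2$ is already attained with two blocks; see for example Chen, Chen, and Crawford (2026).

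Better ratios hold when marginal values vary little, which is measured by the curvature $\alpha$. Conforti and Cornuéjols (1984) proved the ratios $\frac1\alpha(1-e^{-\alpha})$ for cardinality constraints and $1/(1+\alpha)$ for matroids. Both are best possible in terms of $\alpha$ alone. Rajaraman and Vaze (2018) refined the second bound using further parameters of the run. More elaborate algorithms reach $1-\alpha/e-\varepsilon$, which is optimal with polynomially many queries (Sviridenko, Vondrák, and Ward 2017). Our subject is Greedy itself.

For partition matroids, Friedrich et al. (2019, Theorem 1) gave the guarantee
$$\tfrac1\alpha\bigl(1-e^{-\alpha\bar d/d}\bigr),\tag{1}$$
and allowed $\alpha>1$ in order to treat non-monotone functions. For monotone submodular functions, the later analysis of Nguyen and Thai (2022) gives the larger of $1/(1+\alpha)$ and $\frac1\alpha(1-(1-\alpha/d)^{\bar d})$. The second term is at most $\bar d/d$, so for $k\ge2$ this is just $1/(1+\alpha)$. Chen and Kuhnle (2026) treat non-monotone functions with a different notion of curvature and with algorithms that also delete elements.

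In this article we replace (1) by the exact ratio. Theorem 1 expresses it as the minimum of finitely many explicit linear programs, and we then analyze these programs in two regimes.

For $\alpha\ge1$, the capacities matter only through $\bar d$ and $d$. Theorem 2 gives a formula that is tight for all capacities. It implies the guarantee
$$\tfrac1\alpha\bigl(1-p\,e^{1-(1+\alpha)p}\bigr),\qquad p=\max\{\bar d/d,\ 1/(1+\alpha)\},\tag{2}$$
which is strictly larger than (1) whenever $k\ge2$.

For $0<\alpha<1$, the fraction $\bar d/d$ turns out to be almost irrelevant, and the ratio is governed by the number of blocks. Theorem 3 gives the optimal guarantee $r_k(\alpha)$ for $k$ blocks. It equals $\frac1\alpha(1-e^{-\alpha})$ for $k=1$, exceeds $1/(1+\alpha)$ for every $k$, and tends to $1/(1+\alpha)$ as $k\to\infty$. To our knowledge, this is the first improvement on $1/(1+\alpha)$ for Greedy that depends only on $\alpha$ and $k\ge2$.

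We build on several ideas of Conforti and Cornuéjols. These are the use of linear programs in the greedy gains and the chain of geometrically decreasing gains that makes $1/(1+\alpha)$ tight. They also proved a bound for monotone functions in terms of the rank and girth of a matroid, of which the lower bound in Theorem 2 is an analogue for $\alpha>1$. Quadratic worst-case functions appear in Bian et al. (2017). The new ingredients are a family of inequalities that describes greedy runs completely, and a random threshold that combines these inequalities optimally.

## Preliminary Definitions and Algorithms

### Problem description.

**Problem 1.** Let $f\colon2^V\to\mathbb R_{\ge0}$ be submodular with $f(\emptyset)=0$, where $|V|=n$. Let $B_1,\dots,B_k$ be a partition of $V$, and let $\mathbf d=(d_1,\dots,d_k)$ be positive integers. Maximize $f(S)$ subject to $|S\cap B_i|\le d_i$ for all $i\in[k]$.

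The function is given by a value oracle. As in Friedrich et al. (2019), we assume that each $B_i$ contains $d_i$ dummy elements that never affect $f$. We fix an optimal solution $\mathrm{OPT}$ with exactly $d_i$ elements in each $B_i$, and assume $f(\mathrm{OPT})>0$.

### Algorithms.

An element is *available* for $S$ if it is not in $S$ and adding it keeps $S$ feasible.

> **Algorithm 1: Greedy.** Set $S_0=\emptyset$. For $t=1,\dots,d$, choose an element $\omega_t$ that maximizes $f(S_{t-1}\cup\{\omega\})$ among the elements $\omega$ available for $S_{t-1}$, and set $S_t=S_{t-1}\cup\{\omega_t\}$. Return $S_d$.

Ties are broken arbitrarily. The algorithm makes $\mathcal O(dn)$ oracle calls.

### Notation.

We write $\rho_\omega(S)=f(S\cup\{\omega\})-f(S)$. The *gain* of step $t$ is $\rho_t=\rho_{\omega_t}(S_{t-1})$. By submodularity and the presence of dummy elements, $\rho_1\ge\dots\ge\rho_d\ge0$. When $\alpha<1$ we put $\beta=1-\alpha$, and we often use that $\beta e^\alpha<1$ for $0<\alpha<1$.

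## Curvature

**Definition 1 (Curvature).** The function $f$ has curvature at most $\alpha$ if
$$\rho_\omega(T)\ge(1-\alpha)\rho_\omega(S)\qquad\text{for all }\omega\in V\text{ and }S\subseteq T\subseteq V\setminus\{\omega\}.$$

This is the definition of Friedrich et al., and for $\alpha\le1$ it is the classical total curvature. For any $\alpha>0$, taking $S=T$ shows that it forces $f$ to be monotone. However, their proof of (1) applies it only to the elements that Greedy chooses, and that weaker hypothesis does admit non-monotone functions. It is essentially the greedy curvature of Bian et al. (2017).

**Definition 2 (Greedy curvature).** A run of Greedy has greedy curvature at most $\alpha$ if $\rho_{\omega_t}(T)\ge(1-\alpha)\rho_t$ whenever $\rho_t>0$ and $S_{t-1}\subseteq T\subseteq V\setminus\{\omega_t\}$.

Definition 2 follows from Definition 1, even if the latter is required only when $\rho_\omega(S)>0$. Our lower bounds use Definition 2 only for $T=S_{t-1}\cup\mathrm{OPT}$.

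One cannot instead extend curvature beyond $1$ by requiring only $\rho_\omega(T)\ge(1-\alpha)f(\{\omega\})$. To see this, take $d/L$ disjoint stars with $L$ leaves each. For nonempty $S$ let $f(S)=L/\varepsilon+|S|-e(S)$, where $e(S)$ counts the edges inside $S$. This function is non-negative and submodular, and it meets the requirement with $\alpha=1+\varepsilon$. Under the cardinality bound $d$, Greedy may choose all the centers and obtain $L/\varepsilon+d/L$, whereas the leaves have value $L/\varepsilon+d$. The ratio tends to $1/L$ as $d\to\infty$, and $L$ is arbitrary.

**Definition 3 (Worst-case ratio).** Let $R(\alpha,\mathbf d)$ be the infimum of $f(S_d)/f(\mathrm{OPT})$ over instances of Problem 1 with capacities $\mathbf d$ and runs of Greedy on them. For $0<\alpha<1$ we require $f$ to have curvature at most $\alpha$. For $\alpha\ge1$ we require the run to have greedy curvature at most $\alpha$.

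## Approximation Guarantees

We first describe which sequences of gains can occur. A *profile* consists of

- numbers $\rho_1\ge\dots\ge\rho_d\ge0$,
- a map $b\colon[d]\to[k]$ that takes each value $i$ exactly $d_i$ times, and
- a set $J\subseteq[d]$.

In a run, $b(t)$ is the block used at step $t$, and $J$ is the set of steps that choose an element of $\mathrm{OPT}$. Put $\tau(t)=t$ for $t\in J$, and $\tau(t)=\max\{s:b(s)=b(t)\}$ for $t\notin J$. Let $\ell_t=\rho_{\tau(t)}$, and define
$$c(\lambda,\ell)=\begin{cases}\min\{\max\{\lambda,\ell\},\ \ell/\beta\}&\text{if }\alpha<1,\\ \max\{\lambda,\ell\}&\text{if }\alpha\ge1.\end{cases}$$
The profile is *admissible* if
$$\Phi(\lambda):=\alpha\sum_{t\notin J:\ \rho_t>\lambda}\rho_t+\sum_{t=1}^dc(\lambda,\ell_t)\ \ge\ 1\qquad\text{for all }\lambda\ge0.$$

**Theorem 1.** *For every $\alpha>0$ and every $\mathbf d$, the ratio $R(\alpha,\mathbf d)$ is the minimum of $\sum_t\rho_t$ over admissible profiles. For fixed $b$ and $J$, this minimization is a linear program.*

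For $\alpha\ge1$ the minimum has a closed form.

**Theorem 2.** *Let $1\le\alpha\le d$ and $m=\max\{0,\lceil\bar d-(d-\bar d)/\alpha\rceil\}$. Then, with $0^0=1$,*
$$R(\alpha,\mathbf d)=\frac1\alpha\left(1-\frac{\bar d\,(1-\alpha/d)^m}{\bar d+\alpha(\bar d-m)}\right).$$
*This value is at least (2), and it tends to (2) as $d\to\infty$ with $\bar d/d$ fixed. For $\alpha>d$ we have $R(\alpha,\mathbf d)=1/d$.*

For $k\ge2$ we have $p<1$ in (2). Then $pe^{1-p}<1$, so (2) is strictly larger than (1). For example, with $\alpha=2$ and two equal blocks the guarantee rises from $0.316$ to $0.348$. With $\alpha=2$ and ten equal blocks it rises from $0.091$ to $1/3$.

Now let $0<\alpha<1$. Consider the system
$$e^{x_{j+1}}(1+\alpha-x_{j+1})=1+\alpha-x_j+\frac{1-e^{-x_j}}{\beta}\quad(1\le j<k),\qquad x_1+e^{x_2+\dots+x_k}=1+\alpha.\tag{3}$$
It has a unique solution in $[0,\alpha]^k$, which can be found by bisection on $x_1$ (Lemma 1). Define
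$$r_k(\alpha)=\tfrac1\alpha\bigl(1-e^{-(x_1+\dots+x_k)}\bigr).$$
For $k=1$ we have $x_1=\alpha$, which gives the classical bound for a cardinality constraint.

**Theorem 3.** *Let $0<\alpha<1$. For all capacities $d_1\le\dots\le d_k$,*
$$r_k(\alpha)\ \le\ R(\alpha,\mathbf d)\ \le\ r_k(\alpha)+\frac\alpha{\bar d}+\frac1{200}.$$
*If $d_{j+1}\ge\sqrt2\,d_j$ for all $j<k$, the term $1/200$ can be dropped. In particular, $r_k(\alpha)$ is the infimum of $R(\alpha,\mathbf d)$ over all capacities with $k$ blocks.*

The following table compares the guarantees, rounded to three decimals. We evaluate (1) in its most favourable case, $\bar d/d=1/k$.

| $\alpha$ | $k$ | bound (1) | $1/(1+\alpha)$ | $r_k(\alpha)$ |
|---|---|---|---|---|
| 1/4 | 2 | 0.470 | 0.800 | **0.853** |
| 1/4 | 3 | 0.320 | 0.800 | **0.832** |
| 1/2 | 2 | 0.442 | 0.667 | **0.722** |
| 1/2 | 3 | 0.307 | 0.667 | **0.691** |
| 3/4 | 2 | 0.417 | 0.571 | **0.605** |
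| 3/4 | 3 | 0.295 | 0.571 | **0.580** |

We also obtain explicit bounds. They determine the gap between $1/R$ and $1+\alpha$ within a factor of two, whatever the capacities are.

**Corollary 1.** *Let $0<\alpha<1$, $k\ge2$ and $\Delta=\alpha^2\beta^{k-1}/(1-\beta^k)$. For all capacities,*
$$\frac1{1+\alpha-\Delta/2}\ \le\ r_k(\alpha)\ \le\ R(\alpha,\mathbf d)\ \le\ \frac1{1+\alpha-\Delta}.$$
*The last inequality is an equality when all capacities are $1$.*

The instance behind the last inequality is a version of the chain of Conforti and Cornuéjols.

## Applications

### Maximizing the logarithm of determinant functions.

Let $\mathcal P$ be a symmetric matrix with eigenvalues in $[1,\mu]$, where $\mu>1$. Let $f(S)$ be the logarithm of the determinant of the principal submatrix indexed by $S$. This function is monotone and submodular, with curvature at most $1-1/\mu$ (Sviridenko, Vondrák, and Ward 2017). If the indices form $k$ groups with separate budgets, Greedy is therefore an $r_k(1-1/\mu)$-approximation algorithm. For $\mu=2$ and two groups the guarantee exceeds $0.72$, however unequal the budgets are.

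### Social welfare in combinatorial auctions.

Suppose that $k$ items are allocated to players whose utilities are normalized, monotone and submodular, with curvature at most $\alpha\in(0,1)$. The welfare is a submodular function of the chosen player–item pairs, again with curvature at most $\alpha$. Each item defines a block of capacity $1$. By Corollary 1, Greedy obtains at least a fraction $1/(1+\alpha-\Delta)$ of the optimal welfare.

## Conclusion

We have characterized the worst case of Greedy under every partition matroid constraint. For $\alpha\ge1$ it is a closed formula in the smallest and the total capacity. For $\alpha<1$ the optimal guarantee for $k$ blocks is $r_k(\alpha)$. For particular capacities in this second regime, such as equal ones, the exact value is given by Theorem 1, but in general our explicit formula approximates it only within $1/200+\alpha/\bar d$. A closed form for those capacities remains open.

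## Appendix (Missing Proofs)

### Proof of Theorem 1

The function $c$ is continuous and non-decreasing in both arguments, and $c(\lambda,\ell)\ge\ell$.

*Every run gives an admissible profile.* Scale $f$ so that $f(\mathrm{OPT})=1$, and take $\rho$, $b$ and $J$ from the run. List $\mathrm{OPT}=\{o_1,\dots,o_d\}$ so that $o_t\in B_{b(t)}$ for all $t$ and $o_t=\omega_t$ for $t\in J$. Then $o_t$ is available exactly at steps $1,\dots,\tau(t)$.

Fix $\lambda\ge0$, and let $s$ be the number of gains larger than $\lambda$. Add the elements of $S_s\setminus\mathrm{OPT}$ to $\mathrm{OPT}$ in their greedy order. Curvature and submodularity give
$$1+(1-\alpha)\sum_{t\le s,\ t\notin J}\rho_t\ \le\ f(\mathrm{OPT}\cup S_s)\ \le\ \sum_{t\le s}\rho_t+\sum_{t:\ o_t\notin S_s}\rho_{o_t}(S_s).$$
Hence
$$1\le\alpha\sum_{t\le s,\ t\notin J}\rho_t+\sum_{t\le s,\ t\in J}\rho_t+\sum_{t:\ o_t\notin S_s}\rho_{o_t}(S_s).$$
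Each $t\in[d]$ occurs in exactly one of the last two sums, so it suffices to bound its term by $c(\lambda,\ell_t)$. In the middle sum the term equals $\ell_t$.

Consider a term of the last sum. If $\tau(t)>s$, then $o_t$ is available at step $s+1$, so $\rho_{o_t}(S_s)\le\rho_{s+1}\le\lambda$. If $\tau(t)\le s$, then $\rho_{o_t}(S_s)\le\rho_{o_t}(S_{\tau(t)-1})\le\ell_t$. When $\alpha<1$, Definition 1 also gives
$$\rho_{o_t}(S_s)\le\rho_{o_t}(\emptyset)\le\rho_{o_t}(S_{\tau(t)-1})/\beta\le\ell_t/\beta.$$
Thus $\Phi(\lambda)\ge1$.

*The linear programs.* For a profile, put
$$h(\lambda)=\sum_tc(\lambda,\ell_t),\qquad u_s=1-\alpha\sum_{t\le s,\ t\notin J}\rho_t,\qquad\rho_{d+1}=0.$$
Admissibility is equivalent to
$$h(\rho_s)\ge u_{s-1}\qquad(1\le s\le d+1).\tag{4}$$
Indeed, $\Phi(\rho_s)\le1-u_{s-1}+h(\rho_s)$. Conversely, if exactly $s-1$ gains exceed $\lambda$, then $\Phi(\lambda)\ge1-u_{s-1}+h(\rho_s)$.

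If $\tau(t)\le s$, then $c(\rho_s,\ell_t)=\ell_t$. Otherwise it equals $\min\{\rho_s,\ell_t/\beta\}$ for $\alpha<1$, and $\rho_s$ for $\alpha\ge1$. So for fixed $b$ and $J$, the left side of (4) is concave and piecewise linear in $\rho$, and we obtain a linear program.

*Every admissible profile is realized.* For $0\le s\le d$, let $\lambda_s$ be the least $\lambda\ge0$ with $h(\lambda)\ge u_s$. It exists because $h(\rho_1)\ge u_0\ge u_s$. We have
$$\lambda_0\ge\dots\ge\lambda_d,\qquad\lambda_{s-1}\le\rho_s,\qquad h(\lambda_s)=\max\{u_s,h(0)\},$$
and $\lambda_s=\lambda_{s-1}$ for $s\in J$.

Place an element $o_t$ in $B_{b(t)}$ for every $t\in[d]$, and an element $g_s$ in $B_{b(s)}$ for every $s\notin J$. Add the dummy elements. Define
$$f(S)=\sum_{o_t\in S}c(\lambda_0,\ell_t)+\sum_{g_s\in S}\rho_s-\sum_{g_s,o_t\in S}w_{st},\qquad w_{st}=c(\lambda_{s-1},\ell_t)-c(\lambda_s,\ell_t).$$
Since $w_{st}\ge0$, the function $f$ is submodular.

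We have $\sum_tw_{st}=h(\lambda_{s-1})-h(\lambda_s)\le\alpha\rho_s$. So all marginal values of $g_s$ lie in $[(1-\alpha)\rho_s,\rho_s]$. By telescoping, all marginal values of $o_t$ lie in $[\ell_t,c(\lambda_0,\ell_t)]$. Building any set by adding its $g$-elements first shows that $f\ge0$. For $\alpha<1$ we have $c(\lambda_0,\ell_t)\le\ell_t/\beta$, so $f$ has curvature at most $\alpha$.

We claim that Greedy may choose $\omega_s=o_s$ for $s\in J$ and $\omega_s=g_s$ for $s\notin J$, with gain $\rho_s$. Suppose this holds before step $s$.

- An available $o_t$ has marginal value $c(\lambda_{s-1},\ell_t)$. Availability means $s\le\tau(t)$, so $\ell_t\le\rho_s$, and this value is at most $\rho_s$. It equals $\rho_s$ if $t=s\in J$.
- An available $g_t$ has $t\ge s$, so its marginal value is at most $\rho_t\le\rho_s$.
- If $s\notin J$, the marginal value of $g_s$ is exactly $\rho_s$. Indeed, every $o_t$ chosen earlier has $\ell_t=\rho_t\ge\rho_s\ge\lambda_{s-1}$, so $w_{st}=0$.

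This proves the claim. By the ranges of marginal values above, the run has greedy curvature at most $\alpha$. It has value $\sum_t\rho_t$, while $\{o_1,\dots,o_d\}$ is feasible and has value $h(\lambda_0)\ge1$. ∎

The use of ties is inessential. Adding the linear weight $\varepsilon(d+1-s)$ to $\omega_s$ makes this run the only one and preserves the curvature bounds.

### Proof of Theorem 2

Let $1\le\alpha\le d$. Put $q=1-\alpha/d$ and $N=\bar d+\alpha(\bar d-m)$. By the choice of $m$, we have $0\le m\le\bar d$ and $N\le d$. If $m\ge1$, then also $N>d-\alpha=dq$.

*Lower bound.* Take an admissible profile and write $\sigma_t=\rho_1+\dots+\rho_t$. Every $s\notin J$ has $\tau(s)\ge\max\{s,\bar d\}$.

Let $t\le\bar d$ and $\lambda=\rho_t$. For $s\notin J$ we have $c(\lambda,\ell_s)=\lambda$. For $s\in J$ we have $c(\lambda,\ell_s)=\lambda$ if $\rho_s\le\lambda$, and $c(\lambda,\ell_s)=\rho_s\le\lambda+\alpha\rho_s$ otherwise. Hence
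$$1\le\alpha\sigma_{t-1}+d\rho_t.\tag{5}$$
This gives $1-\alpha\sigma_t\le q(1-\alpha\sigma_{t-1})$, and so $1-\alpha\sigma_m\le q^m$.

At $\lambda=0$, each $s$ contributes at most $\alpha\rho_s+\rho_{\max\{s,\bar d\}}$ to $\Phi$. For $s\in J$ this again uses $\alpha\ge1$. With $u=1-\alpha\sigma_d$ we get $u\le\bar d\rho_{\bar d}+\sigma_d-\sigma_{\bar d}$. Since $(\bar d-m)\rho_{\bar d}\le\sigma_{\bar d}-\sigma_m$,
$$(\bar d-m)u\le\bar d(\sigma_d-\sigma_m)\le\frac{\bar d}\alpha(q^m-u).$$
Thus $u\le\bar dq^m/N$, which is the claimed lower bound.

*Upper bound.* Put $\theta=q^m/N$. Then $\theta\ge q^m/d$, and $\theta\le q^{m-1}/d$ if $m\ge1$. Take $J=\emptyset$, let the first $\bar d$ steps fill a smallest block, and set
$$\rho_t=q^{t-1}/d\quad(t\le m),\qquad\rho_t=\theta\quad(m<t\le\bar d),\qquad\rho_t=0\quad(t>\bar d).$$
The gains are non-increasing, and $\alpha\sigma_d=1-q^m+\alpha(\bar d-m)\theta=1-\bar d\theta$. So their sum is the claimed value.

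If $\lambda<\theta$, then $\Phi(\lambda)\ge\alpha\sigma_d+\bar d\theta=1$. If $\lambda\ge\theta$, let $s\le m$ be the number of gains above $\lambda$. Then $\lambda\ge q^s/d$, so $\Phi(\lambda)\ge1-q^s+d\lambda\ge1$. The profile is therefore admissible.

*Comparison with (2).* If $m=0$, then $\bar d/d\le1/(1+\alpha)$, and both expressions equal $1/(1+\alpha)$. Otherwise $p=\bar d/d$. Put $\nu=N/d=(1+\alpha)p-m(1-q)$, which lies in $(q,1]$. The function $ve^{1-v}$ increases from $0$ to $1$ on $[0,1]$, so $(qe^{1-q})^m\le\nu e^{1-\nu}$. This rearranges to
$$\bar dq^m/N\le pe^{1-(1+\alpha)p}.$$
As $d\to\infty$ with $p$ fixed, $\nu\to1$ and $\alpha m/d\to(1+\alpha)p-1$, which gives the limit.

Finally, let $\alpha>d$. Inequality (5) with $t=1$ still gives $R\ge1/d$. The formula at $\alpha=d$ equals $1/d$, and $R$ is non-increasing in $\alpha\ge1$. ∎

### Proof of Theorem 3

Throughout, $0<\alpha<1$. Put $a(x)=e^{-x}-1+x$, so that $0\le a(x)\le x^2/2$ for $x\ge0$. With $z=e^x-1\ge0$ we have $e^xa(x)=(1+z)\ln(1+z)-z$. The second derivative in $z$ lies in $[1-z,1]$, so
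$$(1-z/3)\,z^2/2\ \le\ e^xa(x)\ \le\ z^2/2.\tag{6}$$

**Lemma 1.** *System (3) has a unique solution in $[0,\alpha]^k$, and all its entries are positive. For $k\ge2$, put $z_j=e^{x_j}-1$, and $\varepsilon_j=\beta z_{j+1}-x_j$ for $j<k$. Then:*

*(a) $x_1+z_2+\dots+z_k\le\alpha$;*

*(b) $0\le\varepsilon_j\le\beta z_{j+1}^2/(2\alpha)$ and $\sum_{j<k}\varepsilon_j\le\beta z_k^2/(2\alpha)$;*

*(c) $(\alpha-x_j)/(1-\beta e^{x_{j+1}})\le\sqrt2$ for $j<k$.*

*Proof.* Let $P(x)=e^x(1+\alpha-x)$ and $Q(x)=1+\alpha-x+(1-e^{-x})/\beta$. Both are strictly increasing on $[0,\alpha]$, with $P(0)=Q(0)$ and $P(\alpha)=e^\alpha$. Hence $T(x)=P^{-1}(\min\{Q(x),e^\alpha\})$ is a continuous non-decreasing map of $[0,\alpha]$ to itself that vanishes only at $0$.

Any solution of (3) satisfies $x_{j+1}=T(x_j)$. Under this recursion, $x_1+e^{x_2+\dots+x_k}$ is continuous and strictly increasing in $x_1$. It equals $1$ at $x_1=0$ and is at least $1+\alpha$ at $x_1=\alpha$. So it equals $1+\alpha$ for exactly one $x_1$, which is positive. At this point $e^{x_j}\le1+\alpha<e^\alpha$ for $j\ge2$. The truncation in $T$ is therefore inactive, and (3) holds.

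Part (a) follows from $\prod_{j\ge2}(1+z_j)=1+\alpha-x_1$.

For (b), rewrite $Q(x_j)=P(x_{j+1})$ as
$$\alpha x_j-a(x_j)=\alpha\beta z_{j+1}-\beta e^{x_{j+1}}a(x_{j+1}).\tag{7}$$
By (6) and $z_{j+1}\le\alpha$, we have $\beta e^{x_{j+1}}a(x_{j+1})\ge\beta^2z_{j+1}^2/2\ge a(\beta z_{j+1})$. The function $\alpha v-a(v)$ is strictly increasing on $[0,\alpha]$, so (7) gives $x_j\le\beta z_{j+1}$.

Equation (7) also says that $\alpha\varepsilon_j=\beta e^{x_{j+1}}a(x_{j+1})-a(x_j)$. With (6), this gives the upper bound on $\varepsilon_j$. Summing over $j$ and using $\beta e^{x_j}\le1$, we get
$$\alpha\sum_{j<k}\varepsilon_j\le\beta e^{x_k}a(x_k)\le\beta z_k^2/2.$$

For (c), put $\zeta=z_{j+1}/\alpha$. Part (a) gives $x_j+z_{j+1}\le\alpha$, so $0<\zeta<1$. Part (b) gives $x_j\ge\alpha\beta\zeta(1-\zeta/2)$. Together these yield
$$\beta\zeta(1-\zeta/2)\le1-\zeta.\tag{8}$$
The quotient in (c) equals $1+\varepsilon_j/(\alpha-\beta z_{j+1})$. By (b), it exceeds $1$ by at most
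$$\frac{\beta\zeta^2}{2(1-\beta\zeta)}\le\min\left\{1-\zeta,\ \frac{\zeta^2}{2(1-\zeta)}\right\}.$$
The first bound here uses (8), and the second uses $\beta\le1$. The first is decreasing in $\zeta$, the second is increasing, and both equal $\sqrt2-1$ at $\zeta=2-\sqrt2$. ∎

Define $A_0=\alpha/(e^{x_1+\dots+x_k}-1)$ and $A_j=A_{j-1}e^{x_j}$. Then $A_k=A_0+\alpha=1/r_k(\alpha)$, and
$$A_j(1+\alpha-x_j)=A_k+(A_{j-1}-A_0)/\beta\qquad(1\le j\le k).\tag{9}$$
For $j=1$ this is the last equation of (3). The step from $j$ to $j+1$ is the recurrence in (3) multiplied by $A_j$.

**Lemma 2.** *Every admissible profile satisfies $\sum_t\rho_t\ge r_k(\alpha)$.*

*Proof.* Adding a positive constant to all gains preserves (4). By letting this constant tend to zero, we may assume $\rho_d>0$. Within this proof, number the blocks in the order in which they are filled. Let $\theta_j$ be the last gain in block $j$, so that $\theta_1\ge\dots\ge\theta_k=\rho_d$. For $u>0$ define
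$$K(u)=\min\Bigl\{A_k,\ \min_{i\in[k]}\max\{A_{i-1},\,A_i\theta_i/u\}\Bigr\}.$$
This function is continuous and non-increasing. It equals $A_k$ for small $u$ and $A_0$ for large $u$. So there is a positive random variable $\Lambda$ with $\Pr[\Lambda\ge u]=(K(u)-A_0)/\alpha$.

Let $\Psi(\ell)=\mathbb E[c(\Lambda,\ell)]$, which is non-decreasing in $\ell$. We have
$$\frac{\Psi(\ell)}\ell=1+\int_1^{1/\beta}\Pr[\Lambda\ge\ell v]\,dv,$$
so $\Psi(\ell)/\ell$ is non-increasing. Using $K(\theta_jv)\le\max\{A_{j-1},A_j/v\}$ and $e^{x_j}\le1/\beta$, we obtain
$$\frac{\Psi(\theta_j)}{\theta_j}\le1+\frac1\alpha\left(A_jx_j+\frac{A_{j-1}}\beta-A_j-\frac{\alpha A_0}\beta\right)=A_j.\tag{10}$$
The equality follows from (9) and $\alpha-\alpha A_0/\beta=A_k-A_0/\beta$.

Next we show that
$$\Psi(\theta_j)\le uK(u)\qquad\text{for all }u\ge\theta_j.\tag{11}$$
For $i\le j$, monotonicity and (10) give $\Psi(\theta_j)\le\Psi(\theta_i)\le A_i\theta_i$. For $i>j$, we have $\Psi(\theta_j)\le A_j\theta_j\le A_{i-1}u$. Likewise $\Psi(\theta_j)\le A_ku$. These bounds cover every term of the minimum that defines $K$.

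We now bound the contribution of each step to $\mathbb E[\Phi(\Lambda)]$. If $t\notin J$, then $\ell_t=\theta_{b(t)}\le\rho_t$. By (11), the contribution is
$$\alpha\rho_t\Pr[\Lambda<\rho_t]+\Psi(\ell_t)\le\rho_t\bigl(A_k-K(\rho_t)\bigr)+\rho_tK(\rho_t)=A_k\rho_t.$$
If $t\in J$, the contribution is $\Psi(\rho_t)\le\rho_t\Psi(\theta_k)/\theta_k\le A_k\rho_t$, because $\rho_t\ge\theta_k$. Hence $1\le\mathbb E[\Phi(\Lambda)]\le A_k\sum_t\rho_t$. ∎

Together with Theorem 1, this proves the lower bound. For the upper bounds, return to the numbering $d_1\le\dots\le d_k$.

**Lemma 3.** *Let $y\in[0,\alpha]^k$ satisfy*
$$0<\frac{\alpha-y_j}{1-\beta e^{y_{j+1}}}\le\frac{d_{j+1}}{d_j}\qquad(j<k).\tag{12}$$
*Define $W_1=1$, $W_{j+1}=W_j(\alpha-y_j)/(1/\beta-e^{y_{j+1}})$, and*
$$F=W_1e^{y_1}+\sum_{j\ge2}\frac{W_j}\beta,\qquad G=\sum_jW_j\left(1+\frac{e^{y_j}-1-y_j}\alpha\right).$$
*Then $R(\alpha,\mathbf d)\le G/F+\alpha/\bar d$, and $R(\alpha,\mathbf d)\le G/F$ if $y=0$. Moreover,*
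$$A_kG-F=\frac1\alpha\sum_jW_jA_j\,a(x_j-y_j).\tag{13}$$

*Proof.* Put $U_j=W_j(\alpha-y_j)$ for $j\in[k]$, and $U_0=W_1(1/\beta-e^{y_1})$. Then $W_je^{y_j}+U_{j-1}=W_j/\beta$ for all $j\in[k]$, and
$$F=\sum_{j=1}^kW_je^{y_j}+\sum_{j=1}^{k-1}U_j.$$
Let $\theta_j=W_j/d_j$. Condition (12) gives $\theta_{j+1}/\beta\le\theta_j$.

Take $J=\emptyset$ and fill the blocks one after another, in the order $1,\dots,k$. Give block $j$ the gains $\gamma_j(i/d_j)$ for $0\le i<d_j$, where
$$\gamma_j(v)=\theta_j\max\{1,e^{y_j-\alpha v}\}.$$
These gains lie in $[\theta_j,\theta_j/\beta]$, so the whole sequence is non-increasing.

Let $\Phi_j(\lambda)$ be the contribution of block $j$ to $\Phi(\lambda)$. Comparing the sum of gains with an integral, we get
$$\Phi_j(\lambda)\ge\alpha d_j\int_0^1\gamma_j(v)\,\mathbf 1[\gamma_j(v)>\lambda]\,dv+d_j\,c(\lambda,\theta_j).$$
The right side is always at least $W_je^{y_j}$. More precisely:

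- for $\lambda<\theta_j$ it equals $W_je^{y_j}+U_j$;
- for $\theta_j\le\lambda\le\theta_je^{y_j}$ it equals $W_je^{y_j}$;
- for larger $\lambda$ it equals $d_j\min\{\lambda,\theta_j/\beta\}$, which is $W_je^{y_j}+U_{j-1}$ once $\lambda\ge\theta_j/\beta$.

For each $j<k$, either $\lambda<\theta_j$ or $\lambda\ge\theta_{j+1}/\beta$. So the extra term $U_j$ is supplied by block $j$ or by block $j+1$. No block has to supply two such terms, because its first and last cases are disjoint. Hence $\Phi(\lambda)\ge F$ for all $\lambda$, and dividing the gains by $F$ gives an admissible profile.

We have $\sum_jd_j\int_0^1\gamma_j=G$. The sum of the gains exceeds this by at most
$$\sum_j\bigl(\gamma_j(0)-\gamma_j(1)\bigr)=\sum_j\theta_j(e^{y_j}-1)\le\frac\alpha{\bar d}\sum_jW_je^{y_j}\le\frac{\alpha F}{\bar d}.$$
For $y=0$ there is no excess. The bounds on $R$ now follow from Theorem 1.

It remains to prove (13). By (9),
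$$A_j\,a(x_j-y_j)=A_j(\alpha-y_j)-A_{j-1}(1/\beta-e^{y_j})-A_k+A_0/\beta.$$
Multiply by $W_j$ and sum over $j$. With $W=\sum_jW_j$, the sum telescopes to
$$A_k(U_k-W)+A_0(W/\beta-U_0).$$
Here $W/\beta-U_0=F$, and summing the definition of $G$ gives $\alpha G=U_k-W+F$. So the sum equals $A_k(\alpha G-F)+A_0F=\alpha(A_kG-F)$. ∎

*Growing capacities.* Suppose that $d_{j+1}\ge\sqrt2\,d_j$ for all $j<k$, which includes the case $k=1$. By Lemma 1(a) and (c), the choice $y=x$ satisfies (12). Then (13) gives $G/F=1/A_k$, so $R\le r_k(\alpha)+\alpha/\bar d$.

*Arbitrary capacities.* Let $k\ge2$. Put $y_k=x_k$ and $y_j=\beta(e^{y_{j+1}}-1)$ for $j<k$. Then $0\le y_j<\alpha$, the quotient in (12) equals $1$, and $W_j=\beta^{j-1}$. Since $\sum_{j<k}W_j\le1/\alpha$,
$$F\ge1+\sum_{j<k}W_j\ge(1+\alpha)\sum_{j<k}W_j.$$

Let $\eta_j=y_j-x_j$. Then $\eta_k=0$ and $\eta_j=\varepsilon_j+\beta(e^{y_{j+1}}-e^{x_{j+1}})$. As $\beta e^\alpha<1$, downward induction gives $0\le\eta_j\le\varepsilon_j+\eta_{j+1}$. Inequality (8) with $j=k-1$ gives $z_k\le\alpha/(1+\beta/2)$. So by Lemma 1(b),
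$$\eta_j\le\eta:=\frac{\alpha\beta}{2(1+\beta/2)^2}\le\frac{\beta(1-\beta)}{2(1+\beta)}\le\frac1{10}.$$
Therefore
$$a(-\eta_j)\le e^\eta-1-\eta\le\frac{\eta^2}{2(1-\eta/3)}\le0.52\,\eta^2.$$
Divide (13) by $A_kF$ and use $A_j\le A_k$ to obtain
$$\frac GF-r_k(\alpha)\le\frac{0.52\,\eta^2}{\alpha(1+\alpha)}=\frac{0.13\,(1-\beta)\beta^2}{(2-\beta)(1+\beta/2)^4}\le\frac{0.13\,(1-\beta)\beta^2}{2+3\beta}\le\frac{0.13}{26}=\frac1{200}.$$
The last two inequalities follow, for $0\le\beta\le1$, from the identities
$$(2-\beta)(1+\beta/2)^4-(2+3\beta)=\beta^2\left(1-\tfrac\beta2-\tfrac{3\beta^2}8-\tfrac{\beta^3}{16}\right)\ge0,$$
$$2+3\beta-26(1-\beta)\beta^2=26\left(\beta-\tfrac35\right)^2\left(\beta+\tfrac15\right)+\tfrac{16-15\beta}{125}\ge0.$$
Lemma 3 now completes the proof of Theorem 3. ∎

### Proof of Corollary 1

Apply Lemma 3 with $y=0$. Then $W_j=\beta^{j-1}$, $G=(1-\beta^k)/\alpha$ and $F=(1+\alpha)G-\alpha\beta^{k-1}$. So $F/G=1+\alpha-\Delta$, which gives the upper bound. Identity (13) becomes
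$$A_k=1+\alpha-\Delta+\frac1{\alpha G}\sum_j\beta^{j-1}A_j\,a(x_j).\tag{14}$$

Put $D_j=A_j-A_{j-1}=A_{j-1}z_j$, and note that $D_k\le\alpha$. For $j<k$, Lemma 1(b) gives $D_j\le A_jx_j\le\beta D_{j+1}$. Hence $A_jx_j\le\alpha\beta^{k-j}$, and the $j$-th term of the sum in (14) is at most $\alpha\beta^{k-1}x_j/2$. By (6), the last term is at most $\beta^{k-1}D_kz_k/2\le\alpha\beta^{k-1}z_k/2$.

By Lemma 1(a), the whole sum is at most $\alpha^2\beta^{k-1}/2$. Since $\Delta=\alpha\beta^{k-1}/G$, we conclude that $1/r_k(\alpha)=A_k\le1+\alpha-\Delta/2$.

Finally, suppose that all capacities are $1$, and take an admissible profile. Then $d=k$ and $\ell_t=\rho_t$ for all $t$. Choose an index $t$ with probability $\pi_t=\beta^{k-t}/G$, and let $\Lambda$ be its gain. Put $H_t=\pi_1+\dots+\pi_t$ and $H_0=0$. Then $\Pr[\Lambda<\rho_t]\le1-H_t$, $\Pr[\Lambda>\rho_t]\le H_{t-1}$, and $H_t-H_{t-1}/\beta=\pi_1$. So step $t$ contributes at most
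$$\rho_t\bigl(\alpha(1-H_t)+1+\alpha H_{t-1}/\beta\bigr)=\rho_t(1+\alpha-\alpha\pi_1)=\rho_t(1+\alpha-\Delta)$$
to $\mathbb E[\Phi(\Lambda)]$. Since $\mathbb E[\Phi(\Lambda)]\ge1$, Theorem 1 gives $R\ge1/(1+\alpha-\Delta)$. ∎
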